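# Necessary and Sufficient Conditions for the Oracle Property in a Sparse Additive Interaction Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of an environmental exposure may be modified, in a non-linear way, by a few of many measured predictors. The `sail` method of Bhatnagar et al. selects such interactions under a heredity constraint. Its oracle property was established for a local minimizer, a fixed number of predictors and a fixed basis expansion. We determine exactly when the oracle property is attainable in the strong heredity model with unknown component functions of smoothness $\nu>1/2$ and exponentially many predictors. If at most $s$ predictors are active and every non-zero effect has size at least $\rho$, it is attainable if and only if

$$s=o\big(n^{(2\nu-1)/(2\nu+1)}\big)\qquad\text{and}\qquad \rho\,n^{\nu/(2\nu+1)}\to\infty .$$

There is no logarithmic gap in either condition. Sufficiency is shown with an explicit one-step estimator. Necessity holds for every estimator, even when the exposure is randomized and the true model is known. We also prove that, for stronger effects, every global minimizer of the adaptive `sail` objective has the oracle property up to a logarithmic factor from the sparsity boundary.

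## 1 Introduction

A study of gene-environment interactions has two tasks: finding the predictors that modify the effect of an exposure, and attaching standard errors to what is found. The oracle property [8] covers both. It says that the true model is selected and that the selected coefficients are asymptotically normal, with the covariance given by the Fisher information of that model.

Bhatnagar et al. [2] proved this property for `sail` with the number of parameters held fixed. The method is intended for data with $p\gg n$ and effects of unknown shape, where both the number of predictors and the length of each expansion must grow. In this paper we find how many effects there can be, and how weak, before the oracle property is lost.

### 1.1 A sparse additive interaction model

We observe $n$ independent copies of a response $Y$, an exposure $E$ and predictors $X_1,\dots,X_p$. For given basis functions $\psi_{jk}$, the model is

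$$Y=\beta_0+\beta_EE+\sum_{j=1}^p\sum_{k\ge1}(\theta_{jk}+E\,\tau_{jk})\,\psi_{jk}(X_j)+\varepsilon. \tag{1}$$

Write $\boldsymbol\beta_j=(\theta_j,\tau_j)$ and $\boldsymbol\beta=(\beta_0,\beta_E,\boldsymbol\beta_1,\dots,\boldsymbol\beta_p)$. True values carry a star.

Working *at resolution* $m$ means keeping the terms with $k\le m$, and a superscript $[m]$ denotes this truncation. Vectors are padded with zeros when needed. At a given resolution, $z$ is the vector of regressors in (1), $Z$ is the design matrix, $\Sigma=\mathbb Ezz^\top$, and $\widehat\Sigma$ is its sample version. We use $\|\cdot\|$ for Euclidean and operator norms, and put $\|y\|_n^2=\|y\|^2/n$.

### 1.2 Strong heredity and the oracle property

Following Choi et al. [6], `sail` imposes strong heredity by setting $\tau_j=\gamma_j\beta_E\theta_j$ for scalars $\gamma_j$. With $\Phi=(\beta_0,\beta_E,\theta_1,\dots,\theta_p,\gamma_1,\dots,\gamma_p)$, its least-squares objective at resolution $m$ is

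$$Q(\Phi)=\tfrac12\|Y-Z\boldsymbol\beta(\Phi)\|_n^2+\lambda_E|\beta_E|+\sum_j\lambda_j\|\theta_j\|+\sum_j\lambda_{jE}|\gamma_j|. \tag{2}$$

Let $S=\{j:\theta_j^*\ne0\}$ and $T=\{j:\tau_j^*\ne0\}$, with $\gamma_j^*=0$ for $j\notin T$. Fix $\nu>1/2$ and $L\ge2$, and let $1\le s\le p$ and $0<\rho\le1/2$ depend on $n$. The class $\mathcal P_n(s,\rho)$ consists of the strong heredity models such that

$$|S|\le s,\qquad \|\theta_j^*\|\ge\rho\ \ (j\in S),\qquad \|\tau_j^*\|\ge\rho\ \ (j\in T),$$

$$|\beta_0^*|\le L,\quad L^{-1}\le|\beta_E^*|\le L,\quad |\gamma_j^*|\le L,\quad \|\boldsymbol\beta_j^*-\boldsymbol\beta_j^{*[m]}\|\le L(m+1)^{-\nu}\ \ (m\ge0),$$

and such that the regularity conditions of Section A.1 hold. These require sub-Gaussian errors, bounded regressors and a well-conditioned $\Sigma$. Define

$$s_*=n^{(2\nu-1)/(2\nu+1)},\qquad \rho_*=n^{-\nu/(2\nu+1)},\qquad m_*=\lceil n^{2/(2\nu+1)}\rceil .$$

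Let $\mathcal A$ index $\beta_0$, $\beta_E$, the $\theta_{jk}$ with $j\in S$ and $k\le m$, and the $\gamma_j$ with $j\in T$. Let $\dot\mu$ be the gradient of $z^\top\boldsymbol\beta(\Phi)$ in these coordinates at the truncated truth. Put $\mathbf I=\sigma^{-2}\mathbb E\dot\mu\dot\mu^\top$, where $\sigma^2=\operatorname{Var}\varepsilon$. For Gaussian errors this is the Fisher information of the true model at resolution $m$.

An estimator reports sets $\widehat S,\widehat T$ and a vector $\widehat\Phi$ whose main effects and interactions vanish outside these sets. It has the **oracle property** if the following hold along every sequence of distributions in $\mathcal P_n(s,\rho)$.

- **(O1)** $P(\widehat S=S,\ \widehat T=T)\to1$.
- **(O2)** For every deterministic sequence of vectors $c\ne0$,
$$\sqrt n\,c^\top(\widehat\Phi_{\mathcal A}-\Phi^*_{\mathcal A})\big/(c^\top\mathbf I^{-1}c)^{1/2}\xrightarrow{d}N(0,1).$$

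We take $m=m_*$ unless another resolution is stated.

### 1.3 Toy example

Let $p=1$ and $E=\pm1$. Apart from intercepts, the regression curves in the two exposure groups are $F$ and $tF$, and the interaction is determined by $t$. An efficient estimate of $t$ correlates the data of the second group with $F$. If $F$ is of size $\rho_*$, its shape cannot be learned consistently, and a fixed fraction of the information is lost. Yet such an effect is easy to detect, since the testing rate $n^{-2\nu/(4\nu+1)}$ is much smaller [13].

For $\nu=2$ our conditions are $\rho\gg n^{-2/5}$ and $s\ll n^{3/5}$. By comparison, the usual requirement that the regression function be estimated at rate $o(n^{-1/4})$ [5] reads $sn^{-4/5}\ll n^{-1/2}$, that is, $s\ll n^{3/10}$.

### 1.4 Related work

The closest results concern the same kind of reparametrization with linear effects. Choi et al. [6] obtain the oracle property for pairwise interactions when $p=o(n^{1/10})$. Wu et al. [21] allow exponentially many predictors, and prove estimation and selection consistency for a local minimizer. For convex hierarchical penalties, [7, 20] give error bounds rather than limit laws. In generalized linear models, the oracle normality theorem of Fan and Lv [9] allows $o(n^{1/3})$ active coefficients.

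For non-linear effects, Ma et al. [15] study selection and inference without a link between main effects and interactions. Gregory et al. [11] and Guo and Zhang [12] give inference on one component of a sparse additive model. They need no minimum effect size, but impose structure on the dependence between predictors. Cattaneo et al. [3] treat long series expansions in the partially linear model. We know of no earlier necessary and sufficient conditions for (O1)–(O2) in model (1).

Several of our tools are borrowed.

- The selection step adapts multi-stage convex relaxation [22].
- Gradient descent on a growing basis is studied in [23].
- One-step estimation with sample splitting appears in [19]. Independent subsamples are used to remove higher-order bias in [4, 14, 16].
- The lower bounds use random-sign mixtures, as in [13, 17].
- The cancellation behind Theorem 2 and the information loss in Section 1.3 have analogues in regression with many instruments [1].

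The contributions of this paper are three-fold. First, we construct an estimator with the oracle property whenever $s\ll s_*$ and $\rho\gg\rho_*$. Second, we prove that each condition is necessary. Third, we extend the theorems of [2], for least squares under strong heredity, to global minimizers of (2) with nearly $n$ active coefficients.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses limitations. Proofs are in Section A.

## 2 Computation

The estimator uses $O(\log n)$ group lasso fits, gradient steps and two linear systems. It does not need $s$ or $\rho$. The tuning constants $K_1,K_2$ depend only on $\nu$, $L$, the error law and the constant $C_0$ of Section A.1.

### 2.1 Selection at two resolutions

A short expansion is best for measuring the size of one effect. However, the truncation errors of many effects can accumulate and imitate another effect. We therefore lengthen the expansion of a predictor once it is selected. Put $m_0=\lceil n^{1/(2\nu+1)}\rceil$ and $m_1=\lceil(s_*/\rho_*^2)^{1/(2\nu)}\rceil$.

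**Algorithm 1** (Pilot fit, on $N$ observations). Start from $U=\emptyset$ and repeat $\lceil\log n\rceil+2$ times:

1. Minimize $\frac12\|Y-Z\boldsymbol\beta\|_N^2+K_1\rho_*\sum_{j\notin U}\|\boldsymbol\beta_j\|$, with no heredity constraint. Use resolution $m_1$ for $j\in U$ and $m_0$ otherwise.
2. Let $\widetilde{\boldsymbol\beta}_j=(\tilde\theta_j,\tilde\tau_j)$ be the solution truncated at $m_0$. Set $U\leftarrow\{j:\|\widetilde{\boldsymbol\beta}_j\|>K_2\rho_*\}$.

Return the $\widetilde{\boldsymbol\beta}_j$, $\widehat S=U$ and $\widehat T=\{j:\|\tilde\tau_j\|>K_2\rho_*\}$.

### 2.2 Gradient descent on a growing basis

The next routine estimates each fixed linear combination of coefficients accurately. Its analysis does not require $\widehat\Sigma$ to be invertible, which avoids a logarithmic loss.

**Algorithm 2** (on $N$ observations and the predictors in $\widehat S$). Put

$$q=(1-C_0^{-2})^{1/(4\nu)},\qquad N_l=\lfloor(1-q)q^lN\rfloor,\qquad M_l=\lfloor N_l/(8C_0^3s_*)\rfloor .$$

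Let $l_0$ be the first $l\ge0$ with $M_l=0$, and start from $\bar{\boldsymbol\beta}=0$. For $l=l_0-1,\dots,0$, take $N_l$ unused observations at resolution $M_l$ and set

$$\bar{\boldsymbol\beta}\leftarrow\bar{\boldsymbol\beta}+Z^\top(Y-Z\bar{\boldsymbol\beta})/(C_0N_l).$$

### 2.3 One-step `sail`

Write $\kappa_j=\gamma_j\beta_E$. Given scales $w_j>0$, we parametrize the selected model by

$$\phi=\big(\beta_0,\beta_E,(\theta_j)_{j\in\widehat S},(\eta_j)_{j\in\widehat T}\big),\qquad \eta_j=w_j\kappa_j. \tag{3}$$

Thus $\boldsymbol\beta(\phi)$ has $\tau_j=\eta_j\theta_j/w_j$ for $j\in\widehat T$, and $\tau_j=0$ otherwise.

**Algorithm 3** (One-step `sail`). Split the sample into halves, and the first half into equal parts $I_1,\dots,I_4$, discarding at most seven observations.

1. Run Algorithm 1 on $I_1$. For $j\in\widehat T$ set $w_j=\|\tilde\theta_j\|$, $\tilde\kappa_j=\tilde\theta_j^\top\tilde\tau_j/w_j^2$ and $\check\kappa_j=0$.
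2. For $i=\lceil\log n\rceil,\dots,1$, run Algorithm 2 on $\lfloor|I_2|/(2i^2)\rfloor$ unused observations of $I_2$, and set
$$\check\kappa_j\leftarrow\check\kappa_j+\tilde\theta_j^\top(\bar\tau_j-\check\kappa_j\bar\theta_j)/w_j^2,\qquad j\in\widehat T.$$
3. Run Algorithm 2 on $I_3$. Form $\check\phi$ from its estimates of $\beta_0,\beta_E,\theta_j$ and from $\check\eta_j=w_j\check\kappa_j$.
4. Use the $d=2+2|\widehat S|m_*$ regressors of $\widehat S$ at resolution $m_*$. Let $\widetilde J$ be the derivative of $\boldsymbol\beta(\phi)$ at $\theta_j=\tilde\theta_j$, $\eta_j=w_j\tilde\kappa_j$. With $\widehat\Sigma_4$ computed on $I_4$ and $\varsigma=(d/n)^{1/4}$, set
$$G=\widetilde J(\widetilde J^\top\widehat\Sigma_4\widetilde J+\varsigma I)^{-1}.$$
5. On the second half, of size $N$, compute $\widehat\phi=\check\phi+G^\top Z^\top\{Y-Z\boldsymbol\beta(\check\phi)\}/N$. Set $\widehat\gamma_j=\widehat\eta_j/(w_j\widehat\beta_E)$.
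6. Exchange the halves and repeat. Average the two estimates of $\Phi$, and take the unions of the selected sets.

If a division by zero occurs, the output is arbitrary.

## 3 Theory

We begin with the penalized estimator itself, at a general resolution $m$. Let $\widehat\Phi$ be any global minimizer of (2) subject to $|\beta_E|\le2L$ and $|\gamma_j|\le2L$. The penalty levels are positive and may depend on the data. As in [2], let

$$a_n=\max\{\lambda_E,\ \lambda_j\ (j\in S),\ \lambda_{jE}\ (j\in T)\},\qquad b_n=\min\{\lambda_j\ (j\notin S),\ \lambda_{jE}\ (j\in S\setminus T)\}.$$

Put $\epsilon_n=\{sm\log(2pm)/n\}^{1/2}$, and consider a sequence in $\mathcal P_n(s,\rho)$ with

$$\|\boldsymbol\beta^*-\boldsymbol\beta^{*[m]}\|=o(n^{-1/2}),\quad \epsilon_n^2\log^3n\to0,\quad \frac{\epsilon_n}\rho\to0,\quad \frac{s\sqrt n\,a_n}{\rho}\xrightarrow{P}0,\quad \frac{b_n}{\epsilon_n}\xrightarrow{P}\infty. \tag{4}$$

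**Lemma 1** (Rate of a global minimizer). *Under (4), $\|\boldsymbol\beta(\widehat\Phi)-\boldsymbol\beta^*\|=O_P(\epsilon_n)$.*

**Theorem 1** (Model selection consistency). *Under (4), the supports of $\widehat\Phi$ satisfy (O1).*

**Theorem 2** (Asymptotic normality). *Under (4), $\widehat\Phi$ satisfies (O2) at resolution $m$.*

For a fixed finite model, (4) reduces to the conditions $\sqrt na_n\to0$ and $\sqrt nb_n\to\infty$ of [2]. That paper assumes a non-singular information matrix for the whole of $\Phi$. Under strong heredity this fails as soon as some $\theta_j^*=0$, because the score of $\gamma_j$ then vanishes. Our condition on $\Sigma$ covers this case.

For the remaining results, assume that

$$\log p=O(n^{c_0})\quad\text{for some }0<c_0<1/\{2\nu(2\nu+1)\}. \tag{5}$$

The conditions of interest are

$$s/s_*\to0\qquad\text{and}\qquad\rho/\rho_*\to\infty. \tag{6}$$

**Lemma 2** (Pilot fit). *Assume (5), (6) and $n/10\le N\le n$. If $K_1$ and then $K_2$ are chosen large enough, Algorithm 1 gives $\widehat S=S$, $\widehat T=T$ and $\max_j\|\widetilde{\boldsymbol\beta}_j-\boldsymbol\beta_j^*\|\le K_2\rho_*$ with probability tending to one.*

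Lemma 2 supplies adaptive weights for (2). Take

$$\lambda_E=n^{-2},\qquad \lambda_j=n^{-2}(\|\tilde\theta_j\|+1/n)^{-8},\qquad \lambda_{jE}=n^{-2}(\|\tilde\tau_j\|+1/n)^{-8}.$$

Suppose that $\rho\ge1/\log n$ and $s\log(np)\log^3n=o(s_*)$. Then $a_n=O_P(n^{-2}\log^8n)$ and $b_n\to\infty$ in probability, so (4) holds with $m=m_*$. Adaptive `sail` therefore has the oracle property in this range.

Our main result gives the exact range.

**Theorem 3** (Boundary of the oracle property). *Assume (5).*

*(a) If (6) holds, one-step `sail` has the oracle property on $\mathcal P_n(s,\rho)$.*

*(b) Take the trigonometric basis and Gaussian errors. If either condition in (6) fails, no estimator has the oracle property on $\mathcal P_n(s,\rho)$. In fact (O2) fails for the single coefficient $\gamma_1$, even if $S$ and $T$ are known and $E$ is a random sign independent of the predictors.*

*(c) In the setting of (b), if $s/s_*\to\infty$, no estimator of $\gamma_1$ is uniformly $\sqrt n$-consistent on $\mathcal P_n(s,1/2)$.*

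Part (b) does not depend on the choice of $m_*$. Its proof applies when $\mathbf I$ is defined at any resolution $m\ge m_0$.

## 4 Discussion

The two conditions in (6) have different causes. When $s$ reaches $s_*$, fine-scale dependence between predictors lets many small, rapidly oscillating effects imitate a change in one main effect. When $\rho$ falls to $\rho_*$, the shape of a main effect is too uncertain for its interaction to be estimated efficiently. Theorem 3(a) shows that there is no further obstruction.

Our results have limitations. They concern least squares with homoscedastic errors, strong heredity and a non-zero exposure effect. The weak heredity parametrization of [2] adds a constant to every basis coefficient, so it has no direct analogue for infinite expansions. The tuning uses $\nu$ and the constants of the class, and we do not account for estimated centering of the basis. Finally, the exact boundary is reached by the one-step estimator. We have not shown that the minimizer of (2) reaches it.

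## A Proofs

### A.1 Regularity conditions

**(C1)** The error is independent of $(E,X)$ and has a fixed sub-Gaussian law with mean zero and variance $\sigma^2>0$.

**(C2)** There is a constant $C_0\ge2$ such that, at every resolution, the entries of $z$ are bounded by $C_0$ and the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$.

The trigonometric basis is $\psi_{2k-1}(x)=\sqrt2\cos2\pi kx$, $\psi_{2k}(x)=\sqrt2\sin2\pi kx$ on $[0,1]$. It satisfies (C2) when, for example, the predictors are independent and uniform, $|E|\le1$, and $\operatorname{Var}(E\mid X)$ is bounded away from zero. Section A.8 gives a dependent example. Lemma 1 and Theorems 1 and 2 use (C2) only at resolution $m$.

Below, $C$ denotes constants that do not depend on $n$, and $n$ is large. We write $u=Y-Z\boldsymbol\beta^{*[m]}-\varepsilon$ for the truncation error. By (C2),

$$\mathbb E\|u\|_n^2\le C_0\|\boldsymbol\beta^*-\boldsymbol\beta^{*[m]}\|^2\le Cs(m+1)^{-2\nu}. \tag{7}$$

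### A.2 Preliminary lemmas

**Lemma 3.** *If $Z$ has $D$ columns and $k\log^3n\log D=o(n)$, then*

$$\sup\{|v^\top(\widehat\Sigma-\Sigma)v|:\ \|v\|\le1,\ \|v\|_1\le\sqrt k\}=o_P(1).$$

*Proof.* Let $\|M\|_{(k)}$ be the supremum of $|v^\top Mv|$ over unit vectors with at most $k$ non-zero entries. We use the following inequality of Rudelson and Vershynin [18], in the form of [10, Lemma 12.36]. For fixed $x_i\in\mathbb R^D$ with entries bounded by $C_0$, independent random signs $\zeta_i$ and $k\le n$,

$$\mathbb E\Big\|\sum_{i=1}^n\zeta_ix_ix_i^\top\Big\|_{(k)}\le C\sqrt k\,\log(4k)\sqrt{\log(8D)\log(9n)}\ \Big\|\sum_{i=1}^nx_ix_i^\top\Big\|_{(k)}^{1/2}.$$

For $\Delta=\|\widehat\Sigma-\Sigma\|_{(2k)}$, symmetrization gives $\mathbb E\Delta\le o(1)(\mathbb E\Delta+C_0)^{1/2}$. Hence $\mathbb E\Delta\to0$.

Sort the entries of $v$ by magnitude and cut them into pieces of length $k$. The norms of the pieces sum to at most $\|v\|+\|v\|_1/\sqrt k\le2$. The supremum is therefore at most $4\Delta$. □

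Next restrict $z$ to the $d=2+2|S|m$ regressors of the true model. Use the coordinates (3) on $S$ and $T$, with deterministic scales satisfying $1/2\le\|\theta_j^{*[m]}\|/w_j\le2$. Then

$$\boldsymbol\beta(\phi^*+h)=\boldsymbol\beta^{*[m]}+Jh+\mathsf A(h,h). \tag{8}$$

Here $J$ copies the coordinates $\beta_0,\beta_E,\theta_j$, and for $j\in T$,

$$(Jh)_{\tau_j}=\kappa_j^*h_{\theta_j}+h_{\eta_j}\theta_j^{*[m]}/w_j,\qquad \mathsf A(h,h')_{\tau_j}=h_{\eta_j}h'_{\theta_j}/w_j .$$

All other entries are zero. Solving for $h_{\eta_j}$ shows that $\|Jh\|\asymp\|h\|$. Thus $H=J^\top\Sigma J$ has eigenvalues bounded away from zero and infinity.

**Lemma 4.** *Let $d=o(n)$. Suppose that $h=\widehat\phi-\phi^*$ satisfies, for every deterministic sequence of unit vectors $c$,*

$$c^\top h=N^{-1}\sum_ic^\top H^{-1}J^\top z_i\varepsilon_i+o_P(n^{-1/2}), \tag{9}$$

*where the sum is over a fixed set of $N\asymp n$ observations. Then, for every deterministic $c\neq0$,*

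$$c^\top(\widehat\Phi_{\mathcal A}-\Phi_{\mathcal A}^*)=(N\sigma^2)^{-1}\sum_ic^\top\mathbf I^{-1}\dot\mu_i\varepsilon_i+o_P\{(c^\top\mathbf I^{-1}c/n)^{1/2}\}. \tag{10}$$

*Moreover, (10) with $N/n\to1$ implies (O2).*

*Proof.* Let $\tilde c$ be the gradient of $c^\top\Phi_{\mathcal A}$ with respect to $\phi$ at $\phi^*$. By the chain rule,

$$c^\top\mathbf I^{-1}c=\sigma^2\tilde c^\top H^{-1}\tilde c\asymp\|\tilde c\|^2,\qquad \sigma^{-2}c^\top\mathbf I^{-1}\dot\mu=\tilde c^\top H^{-1}J^\top z. \tag{11}$$

Since $\widehat\gamma_j-\gamma_j^*=(h_{\eta_j}/w_j-\gamma_j^*h_E)/\widehat\beta_E$,

$$c^\top(\widehat\Phi_{\mathcal A}-\Phi^*_{\mathcal A})-\tilde c^\top h=(\beta_E^*/\widehat\beta_E-1)\sum_{j\in T}\tilde c_{\eta_j}(h_{\eta_j}-\gamma_j^*w_jh_E).$$

The sum is a deterministic linear functional of $h$ with norm at most $C\sqrt s\|\tilde c\|$. By (9), the right side is $O_P(\sqrt s\|\tilde c\|/n)$, which proves (10).

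Finally, $\mathbb E(\tilde c^\top H^{-1}J^\top z)^4\le Cd\|\tilde c\|^4$ by (C2). Lyapunov's condition holds because $d=o(n)$. □

### A.3 Lemma 1 proof

In Sections A.3–A.5, true coefficients are truncated at $m$. We work on the event, given by Lemma 3 with $k=4sm$, that every principal submatrix of $\widehat\Sigma$ of size at most $4sm$ has eigenvalues in $[1/(2C_0),2C_0]$. By (C1), (4) and (7),

$$\sqrt{sm}\,\|Z^\top\varepsilon/n\|_\infty=O_P(\epsilon_n),\qquad \|u\|_n=o_P(n^{-1/2}). \tag{12}$$

Let $v=\boldsymbol\beta(\widehat\Phi)-\boldsymbol\beta^*$. Let $x$ be the norm of its $d$ coordinates in the true model, and let $V=\sum_{j\notin S}\|\widehat\theta_j\|$. The bounds on $\widehat\beta_E$ and $\widehat\gamma_j$ give $\sum_{j\notin S}\|v_j\|\le CV$. Therefore

$$C^{-1}x-CV\le\|Zv\|_n\le C(x+V),\qquad \|v\|_1\le C\sqrt{sm}\,(x+V).$$

For $j\in S$,

$$(\widehat\gamma_j-\gamma_j^*)\beta_E^*\theta_j^*=v_{\tau_j}-\widehat\gamma_j(\widehat\beta_Ev_{\theta_j}+v_E\theta_j^*),\qquad\text{so}\qquad|\widehat\gamma_j-\gamma_j^*|\le Cx/\rho. \tag{13}$$

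The penalty at $\Phi^*$ thus exceeds the penalty at $\widehat\Phi$ by at most $Csa_nx/\rho-b_nV$. From $Q(\widehat\Phi)\le Q(\Phi^*)$, (4) and (12),

$$\tfrac12\|Zv\|_n^2+b_nV\le(\varepsilon+u)^\top Zv/n+Csa_nx/\rho\le O_P(\epsilon_n)(x+V).$$

Since $b_n/\epsilon_n\to\infty$, we get $V\le o_P(1)x$. Then $x\le C\|Zv\|_n$ with probability tending to one, and $x+V=O_P(\epsilon_n)$. □

### A.4 Theorem 1 proof

Since $\epsilon_n=o(\rho)$, no true effect is estimated as zero. By (13), the bounds on $\widehat\beta_E$ and on $\widehat\gamma_j$, $j\in S$, are inactive. These statements, and those below, hold with probability tending to one.

Let $r=\varepsilon+u-Zv$ be the residual, and let $Z_j$ be the $2m$ columns of predictor $j$. Then

$$\max_j\|Z_j^\top r/n\|\le\sqrt{2m}\,\|Z^\top\varepsilon/n\|_\infty+C\|u-Zv\|_n=O_P(\epsilon_n).$$

If $j\notin S$ and $\widehat\theta_j\ne0$, stationarity in $\theta_j$ gives $\lambda_j\le C\|Z_j^\top r/n\|$. If $j\in S\setminus T$ and $\widehat\gamma_j\ne0$, stationarity in $\gamma_j$ gives $\lambda_{jE}\le C\|Z_j^\top r/n\|$. Either inequality contradicts $b_n/\epsilon_n\to\infty$. Lastly, $\widehat\theta_j=0$ forces $\widehat\gamma_j=0$, because $\lambda_{jE}>0$. □

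### A.5 Theorem 2 proof

Restrict $Z$ to the true model, take $w_j=\|\theta_j^*\|$, and put $h=\widehat\phi-\phi^*$ and $g=Z^\top r/n$. By Theorem 1 and (8), the stationarity equation is

$$J^\top g+\mathsf B(h,g)=\pi.$$

Here $\pi$ is the gradient of the penalty, and $\|\pi\|\le Csa_n/\rho=o_P(n^{-1/2})$. The non-zero entries of $\mathsf B$ are

$$\mathsf B(h,g)_{\theta_j}=h_{\eta_j}g_{\tau_j}/w_j,\qquad \mathsf B(h,g)_{\eta_j}=h_{\theta_j}^\top g_{\tau_j}/w_j,\qquad j\in T.$$

The bilinear maps $\mathsf A$ and $\mathsf B$ have norm at most $C/\rho$.

Let $\Pi$ be the projection on the columns of $ZJ$, and define

$$h^0=(J^\top\widehat\Sigma J)^{-1}J^\top Z^\top\varepsilon/n,\qquad g^0=Z^\top(I-\Pi)\varepsilon/n .$$

All of $h,g,h^0,g^0$ have norm $O_P(\epsilon_n)$. For $h$ this follows from Lemma 1 and the identity $h_{\eta_j}\theta_j^*/w_j=v_{\tau_j}-\widehat\kappa_jv_{\theta_j}$. For the others it follows from (12) and Lemma 1. Since $J^\top g^0=0$,

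$$g-g^0=Z^\top u/n-\widehat\Sigma\{J(h-h^0)+\mathsf A(h,h)\},\qquad J^\top(g-g^0)=\pi-\mathsf B(h,g).$$

Put $R=\|h-h^0\|+\|g-g^0\|$. Multiply the first identity by $J^\top$, solve for $h-h^0$, and use bilinearity. This gives

$$R\le C\{\|\mathsf A(h^0,h^0)\|+\|\mathsf B(h^0,g^0)\|\}+O_P(\epsilon_n/\rho)\,R+o_P(n^{-1/2}). \tag{14}$$

Condition on the design. Each entry of $h^0$ or $g^0$ is a linear form in $\varepsilon$ with coefficient norm at most $C/\sqrt n$. Hence each of the at most $2sm$ products $h^0_{\eta_j}h^0_{\theta_{jk}}$ and $h^0_{\eta_j}g^0_{\tau_{jk}}$ has second moment at most $C/n^2$.

It remains to treat the inner products $(h^0_{\theta_j})^\top g^0_{\tau_j}$. Each has the form $\varepsilon^\top\Pi M_j(I-\Pi)\varepsilon$, where $M_j$ has rank at most $m$ and norm at most $C/n$. The matrix $\Pi M_j(I-\Pi)$ has trace zero, so this quadratic form has mean zero. Its variance is at most $C$ times the squared Frobenius norm, and so at most $Cm/n^2$.

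The braces in (14) are therefore $O_P\{\sqrt{sm}/(n\rho)\}=o_P(n^{-1/2})$. It follows that $R=o_P(n^{-1/2})$.

On the true model, $\|\widehat\Sigma-\Sigma\|=o_P(1)$ by Lemma 3. A conditional variance bound then allows $J^\top\widehat\Sigma J$ to be replaced by $H$ in $c^\top h^0$. This proves (9), and Lemma 4 applies. □

### A.6 Lemma 2 proof

Take $Z$ at resolution $m_1$. Since $s_*m_1\le2n^{1-1/\{2\nu(2\nu+1)\}}$, condition (5) allows $k=49sm_1$ in Lemma 3. Together with (7), this gives, with probability tending to one, $\|u\|_N\le\rho_*$ and

$$\|v\|^2/(2C_0)\le\|Zv\|_N^2\le2C_0\|v\|^2\quad\text{whenever }\|v\|_1\le7\sqrt{sm_1}\,\|v\|. \tag{15}$$

*Step 1: a reference fit.* Let $1\le k\le s$ and $|U\triangle S|\le k$. Let $\boldsymbol\beta^U$ be the least-squares fit on $1$, $E$, the predictors in $U$ at resolution $m_1$, and those in $S\setminus U$ at resolution $m_0$. Let $r^U$ be its residual, and put $g_j=(Z_j^{[m_0]})^\top r^U/N$. The part $u^U$ of the true mean omitted by this model satisfies

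$$\|u^U\|_N\le\rho_*+C\sqrt k\,m_0^{-\nu}\le C\sqrt k\,\rho_* .$$

For a set $B$ of at most $k$ predictors, consider the vectors $((\boldsymbol\beta_j^U-\boldsymbol\beta_j^*)^{[m_0]})_{j\in B}$ and $(g_j)_{j\in B}$. Each equals $M(\varepsilon+u^U)$ for a matrix $M$ depending only on the design, with at most $2km_0$ rows and $\|M\|\le C/\sqrt N$. A $1/2$-net of the unit sphere and (C1) give, conditionally on the design,

$$P\{\|M\varepsilon\|^2>C(km_0+x)/N\}\le e^{-x}.$$

For each $k$ there are at most $(p+1)^{2k}$ pairs $(U,B)$. Take $x=2k\log(p+1)+2\log n$, which is at most $km_0$ by (5). With probability tending to one, simultaneously for all $k,U,B$,

$$\sum_{j\in B}\big\{\|(\boldsymbol\beta_j^U)^{[m_0]}-\boldsymbol\beta_j^*\|^2+\|g_j\|^2\big\}\le C_1^2k\rho_*^2. \tag{16}$$

*Step 2: one round.* Let $\lambda=K_1\rho_*$ with $K_1\ge2C_1$. Let $v$ be the penalized solution minus $\boldsymbol\beta^U$, and let $V=\sum_{j\notin U\cup S}\|v_j\|$. By (16), all but the $k$ largest $\|g_j\|$ are at most $C_1\rho_*$. The normal equations for $\boldsymbol\beta^U$ then give

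$$(r^U)^\top Zv/N=\sum_{j\notin U\cup S}g_j^\top v_j\le\tfrac\lambda2(\sqrt k\|v\|+V).$$

Comparing the objective at the solution and at $\boldsymbol\beta^U$, we obtain

$$\|Zv\|_N^2+\lambda V\le3\lambda\sqrt k\|v\|.$$

In particular, $\|v\|_1\le\sqrt{2+4sm_1}\,\|v\|+\sqrt{2m_0}\,V\le7\sqrt{sm_1}\,\|v\|$. By (15), $\|v\|\le6C_0\lambda\sqrt k$. With (16), this yields

$$\sum_{j\in B}\|\widetilde{\boldsymbol\beta}_j-\boldsymbol\beta_j^*\|^2\le C_2^2k\rho_*^2\qquad\text{for all }|B|\le k. \tag{17}$$

*Step 3: iteration.* Take $K_2\ge2C_2$. Since $\rho\ge2K_2\rho_*$ for large $n$, each misclassified predictor contributes at least $4C_2^2\rho_*^2$ to (17). Hence the updated set differs from $S$ in at most $k/4$ places.

After at most $\lceil\log n\rceil+1$ rounds, $U=S$, and it stays so. In the last round (17) holds with $k=1$. This gives the error bound, and also $\widehat T=T$. □

### A.7 Theorem 3(a) proof

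For a random vector $e$, define the norm $[\![e]\!]=\sup_{\|x\|=1}\{\mathbb E(x^\top e)^2\}^{1/2}$. If the matrix $M$ is independent of $e$, conditioning on $M$ gives

$$[\![Me]\!]\le[\![e]\!]\sup_{\|x\|=1}(\mathbb E\|M^\top x\|^2)^{1/2}. \tag{18}$$

For $N$ observations on $d$ regressors and a fixed unit vector $x$, (C2) gives

$$\mathbb E\|(\widehat\Sigma-\Sigma)x\|^2\le\mathbb E\{\|z\|^2(z^\top x)^2\}/N\le C_0^3d/N. \tag{19}$$

We condition throughout on an outcome of $I_1$ for which the conclusion of Lemma 2 holds. All bounds are uniform over such outcomes.

*Step 1: Algorithm 2.* We show that its output satisfies

$$[\![\bar{\boldsymbol\beta}-\boldsymbol\beta^*]\!]\le C\omega,\qquad \omega=n^{-1/2}(n/N)^\nu. \tag{20}$$

At step $l$, the error $e=\bar{\boldsymbol\beta}-\boldsymbol\beta^{*[M_l]}$ becomes

$$(I-\widehat\Sigma/C_0)e+Z^\top(\varepsilon+u)/(C_0N_l).$$

The number of regressors is at most $4s_*M_l\le N_l/(2C_0^3)$. By (19), for unit $x$,

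$$\mathbb E\|(I-\widehat\Sigma/C_0)x\|^2\le(1-C_0^{-2})^2+C_0^{-2}/2\le1-C_0^{-2}=q^{4\nu}.$$

Also $[\![Z^\top\varepsilon/N_l]\!]\le CN_l^{-1/2}$. The squared mean and the variance of $x^\top Z^\top u/N_l$ are both at most $C\mathbb Eu_1^2$, the latter because $(x^\top z)^2\le CN_l$. By (7) and the identity $s_*^{\nu+1/2}=n^{\nu-1/2}$, these terms and the truncation error of $\boldsymbol\beta^*$ are bounded by

$$C\{N_l^{-1/2}+\sqrt{s_*}(s_*/N_l)^\nu\}\le Cq^{-\nu l}\omega .$$

Let $R_l$ be the left side of (20) after step $l$. By (18),

$$R_l\le q^{2\nu}R_{l+1}+Cq^{-\nu l}\omega.$$

The initial error is $R_{l_0}\le C\sqrt{s_*}\le Cq^{-\nu l_0}\omega$, since $q^{l_0}N\le Cs_*$. Hence $R_0\le C\omega\sum_lq^{\nu l}$, which proves (20).

*Step 2: the starting value.* Put $e_j=w_j(\check\kappa_j-\kappa_j^*)$. Round $i$ of step 2 in Algorithm 3 replaces $e_j$ by $D_je_j+\xi_j$, where

$$D_j=\tilde\theta_j^\top(\tilde\theta_j-\bar\theta_j)/w_j^2,\qquad \xi_j=\tilde\theta_j^\top\{\bar\tau_j-\tau_j^*-\kappa_j^*(\bar\theta_j-\theta_j^*)\}/w_j .$$

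The $D_j$ are independent of the current $e$. By (20) and Lemma 2,

$$(\mathbb ED_j^2)^{1/2}\le C(\rho_*+i^{2\nu}n^{-1/2})/\rho\le\tfrac14,\qquad [\![\xi]\!]\le Ci^{2\nu}n^{-1/2}.$$

Initially $\|e\|\le C\sqrt s$. By (18), the final error satisfies

$$[\![e]\!]\le C4^{-\log n}\sqrt s+Cn^{-1/2}\sum_{i\ge1}4^{1-i}i^{2\nu}\le Cn^{-1/2}.$$

Let $\check h=\check\phi-\phi^*$. Its $\eta$ coordinates come from $I_2$ and its other coordinates from $I_3$, so these two parts are independent. Apply (18) with the matrix that multiplies block $j$ by $e_j/w_j$. Together with (20), this gives

$$[\![\check h]\!]\le Cn^{-1/2},\qquad [\![\mathsf A(\check h,\check h)]\!]\le C/(n\rho)=o(n^{-1/2}). \tag{21}$$

*Step 3: the matrix $G$.* By (6), $d=o(n)$. The matrix $\widetilde J-J$ is block diagonal, so Lemma 2 gives $\|\widetilde J-J\|\le C\rho_*/\rho\to0$.

Put $\widetilde H=\widetilde J^\top\Sigma\widetilde J$ and $\widehat H=\widetilde J^\top\widehat\Sigma_4\widetilde J$. For a deterministic unit vector $c$, the resolvent identity and (19) give

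$$\|(\widehat H+\varsigma I)^{-1}c-(\widetilde H+\varsigma I)^{-1}c\|\le\varsigma^{-1}\|(\widehat H-\widetilde H)(\widetilde H+\varsigma I)^{-1}c\|=O_P(\varsigma).$$

Thus $a=Gc$ satisfies $\|a-JH^{-1}c\|=o_P(1)$.

*Step 4: the update.* Let $Z$ and $\widehat\Sigma$ refer to the second half. By (8),

$$c^\top(\widehat\phi-\phi^*)=\frac{a^\top Z^\top\varepsilon}N+\frac{a^\top Z^\top u}N+(c-J^\top\widehat\Sigma a)^\top\check h-(\widehat\Sigma a)^\top\mathsf A(\check h,\check h).$$

Since $a$ is independent of the second half, (19) gives $\|(\widehat\Sigma-\Sigma)a\|=o_P(1)$. Hence $\|c-J^\top\widehat\Sigma a\|=o_P(1)$ and $\|\widehat\Sigma a\|=O_P(1)$. Both vectors are independent of $\check h$, so the last two terms are $o_P(n^{-1/2})$ by (21).

The second term is at most $\|Za\|_N\|u\|_N=o_P(n^{-1/2})$, by (7) and $sm_*^{-2\nu}\le s/(s_*n)$. In the first term, replacing $a$ by $JH^{-1}c$ costs $o_P(n^{-1/2})$, again by independence.

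This proves (9), and hence (10), for each half. The summands in (10) do not involve the pilot fit. Averaging the two estimates therefore gives (10) for the union of the halves, and (O2) follows from Lemma 4. Property (O1) follows from Lemma 2. □

### A.8 Theorem 3(b) and (c) proof: the sparsity condition

Property (O2) is required along every sequence in the class. The convergence of distribution functions is therefore uniform over the class, and passes to mixtures. Suppose that $s/s_*$ is bounded away from zero along a subsequence, and work along it.

*Step 1: the design.* Fix a smooth function $g$ supported in $(0,1)$, with $|g|\le1$, $\int g=0$ and $c_g=\int g^2>0$. For an integer $M$ and signs $\omega_{jk}$, put

$$G_j(x)=\sum_{k=1}^M\omega_{jk}\,g(Mx-k+1),\qquad j=2,\dots,s.$$

Let $X_1$ be uniform, $W=\cos2\pi X_1$ and $b=1/(4\sqrt s)$. Given $X_1$, let $X_2,\dots,X_s$ be independent with densities $1+bWG_j$. The other predictors are independent and uniform, and $E$ is an independent random sign.

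To check (C2), let $F=\sum_jF_j(X_j)$ with $\int F_j=0$ for $j\ge2$, and put $v=\sum_{j\ge2}\int F_j^2$. Given $X_1$, the sum over $j\ge2$ has squared mean at most $b^2sv=v/16$. Its variance lies between $11v/16$ and $5v/4$. Hence

$$\tfrac12\Big(\int F_1^2+v\Big)\le\mathbb EF^2\le2\Big(\int F_1^2+v\Big).$$

Since $E$ is an independent sign, (C2) holds with constant $2$.

*Step 2: the hypotheses.* Fix $\delta>0$. In the rest of this proof, $C$ does not depend on $\delta$. Put $a=\delta/\{\sqrt n\,c_gb(s-1)\}\asymp\delta/\sqrt{ns}$, and consider the regression functions

$$\mu_0=E+(1+E)W+\sum_{j=2}^s\cos2\pi X_j,\qquad \mu_1=\mu_0+\frac\delta{\sqrt n}W-a\sum_{j=2}^sG_j(X_j).$$

They have $\gamma_1=1$ and $\gamma_1=(1+\delta/\sqrt n)^{-1}$, respectively. Both have $S=\{1,\dots,s\}$ and $T=\{1\}$, with all effect sizes above $1/2$.

The derivative of $G_j$ of order $\lceil\nu\rceil$ is bounded by $CM^{\lceil\nu\rceil}$. By Parseval's identity, its coefficients beyond the first $m$ have norm at most

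$$\min\big[1,\ C\{M/(m+1)\}^{\lceil\nu\rceil}\big]\le C_g\{M/(m+1)\}^\nu .$$

With $M=\lfloor(C_ga)^{-1/\nu}\rfloor$, both models thus belong to $\mathcal P_n(s,1/2)$ for every $\omega$. Moreover,

$$n/(sM)\le C\delta^{1/\nu}(s_*/s)^{1+1/(2\nu)}. \tag{22}$$

*Step 3: the divergence.* Let $P_0$ and $P_1$ be the laws of the sample, averaged over independent uniform signs. Define $V_j=(G_j(X_{ij})-bc_gW_i)_{i\le n}$, so that $\mu_1-\mu_0=-a\sum_jV_j$ on the sample.

The design has the same law under $P_0$ and $P_1$, and $\mu_0$ does not depend on $\omega$. Integrating the squared Gaussian likelihood ratio gives

$$1+\chi^2(P_1,P_0)=\mathbb Ee^\Xi,\qquad \Xi=\frac{a^2}{\sigma^2}\Big(\sum_jV_j\Big)^\top\Big(\sum_jV_j'\Big).$$

Here $V_j'$ uses signs $\omega'$, drawn independently from the conditional law of $\omega$ given the design.

Condition on the $X_{i1}$; the bounds below are uniform in these values. The pairs $(V_j,V_j')$ are then independent across $j$, and $V_j'$ has the law of $V_j$. Given its signs, $V_j$ has independent mean-zero entries, each lying in an interval of length two. Therefore

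$$\mathbb EV_jV_j^\top\preceq I,\qquad \mathbb Ee^{x^\top V_j}\le e^{\|x\|^2/2}.$$

Apply the Cauchy–Schwarz inequality, and then integrate the second bound over a Gaussian vector $x$. This gives

$$\mathbb Ee^{2|\Xi|}\le\mathbb E\exp\Big(\frac{2a^2}{\sigma^2}\Big\|\sum_jV_j\Big\|^2\Big)\le(1-4sa^2/\sigma^2)^{-n/2}\le e^{C\delta^2}. \tag{23}$$

The terms $V_j^\top V_j'$ are independent and bounded by $4n$. For $j\ne l$, the terms $V_j^\top V_l'$ have mean zero and second moment at most $n$. They are uncorrelated for different unordered pairs $\{j,l\}$. Hence

$$\operatorname{Var}\Xi\le Ca^4(sn^2+s^2n)\to0.$$

To bound the mean, fix $j$. Let $n_k$ count the $X_{ij}$ in the cell $[(k-1)/M,k/M)$. The cell memberships are uniform and independent of $\omega$. The conditional mean of $\omega_{jk}$ given the design is

$$\bar\omega_k=\tanh\Big(\sum_i\operatorname{artanh}y_i\Big),\qquad y_i=bW_i\,g(MX_{ij}-k+1),$$

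where the sum is over that cell.

Given the signs and the memberships, these summands are independent. They are bounded by $2b$ and have means at most $2b^2$ in absolute value. Thus

$$\mathbb E(\bar\omega_k^2\mid n_k)\le\min(1,\ 4b^2n_k+4b^4n_k^2)\le8b^2n_k,$$

and

$$|\mathbb EV_j^\top V_j'|\le\sum_k\mathbb E\bar\omega_k^2n_k+3bn\le8b^2(n+n^2/M)+3bn .$$

It follows that $(\mathbb E\Xi^2)^{1/2}\le C\delta^2n/(sM)+o(1)$. Using $e^x-1\le|x|e^{|x|}$ with (22) and (23), we conclude that

$$\chi^2(P_1,P_0)\le C\delta^{2+1/\nu}e^{C\delta^2}(s_*/s)^{1+1/(2\nu)}+o(1). \tag{24}$$

*Step 4: conclusion.* If $s/s_*\to\infty$, then (24) tends to zero for every $\delta$. Under one of the two mixtures, any estimator of $\gamma_1$ then errs by at least $\delta/(3\sqrt n)$ with probability at least $1/2-o(1)$. This proves (c).

Now suppose that (O2) holds. By (11), the asymptotic variance of $\widehat\gamma_1$ is uniformly bounded in these models. For $\delta\le1$ this implies

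$$P_1(\widehat\gamma_1\le1)-P_0(\widehat\gamma_1\le1)\ge\delta/C-o(1).$$

By (24), the total variation distance is at most $C\delta^{1+1/(2\nu)}+o(1)$. This is a contradiction for small $\delta$. □

### A.9 Theorem 3(b) proof: the effect size condition

Suppose that $\rho\le R\rho_*$ along a subsequence, for a constant $R$. Let the predictors be independent and uniform, and let $E$ be an independent random sign.

*Step 1: the hypotheses.* Put $M=\lfloor n^{1/(2\nu+1)}\rfloor$, $a=\min(\sigma,1)/(2\sqrt n)$ and

$$F=3R\rho_*\psi_1+a\sum_{k=2}^M\omega_k\psi_k,\qquad \mu_t=E+\tfrac12\{(1+t)+(1-t)E\}F(X_1).$$

The $L^2$ norm $\|F\|\asymp\rho_*$ does not depend on the signs $\omega_k$. Apart from intercepts, the curves in the two exposure groups are $F$ and $tF$, and $\gamma_1=(1-t)/(1+t)$.

Take $t=0$ or $t=t_n=\sigma\sqrt{2/n}/\|F\|$, which tends to zero. Both effect sizes are at least $R\rho_*$, and $a\sqrt M\le M^{-\nu}$. These models therefore lie in $\mathcal P_n(s,\rho)$. Let $P_0$ and $P_1$ be their mixtures over uniform signs.

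*Step 2: the consequence of (O2).* The scores for $\beta_0$ and $\beta_E$ are orthogonal to those for $t$ and $F$. The information for $t$, after projecting out $F$, is

$$\frac1{2\sigma^2}\min_f\big(\|f\|^2+\|F-tf\|^2\big)=\frac{\|F\|^2}{2\sigma^2(1+t^2)}.$$

The diagonal entry of $\mathbf I^{-1}$ for $\gamma_1$ is thus $\{1+o(1)\}8\sigma^2/\|F\|^2$, since estimating $\beta_E$ adds only $O(1)$.

Under (O2), the statistic $\sqrt n\|F\|(\widehat\gamma_1-1)/(\sqrt8\,\sigma)$ converges to $N(0,1)$ under $P_0$ and to $N(-1,1)$ under $P_1$. The $\chi^2$ divergence cannot increase on passing to a statistic, and it is lower semicontinuous under weak convergence. Hence

$$\liminf\,\{1+\chi^2(P_1,P_0)\}\ge e. \tag{25}$$

*Step 3: the divergence.* Let $\mathcal D$ consist of all the exposures and the observations with $E=1$. It has the same law under $P_0$ and $P_1$. Let $F$ and $F'$ be conditionally independent draws given $\mathcal D$. Put $\varrho=\int FF'/\|F\|^2\in[-1,1]$, and let $n_-$ count the observations with $E=-1$.

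Since $t_n^2|FF'|/\sigma^2\le4M/n\to0$,

$$1+\chi^2(P_1,P_0)=\mathbb E\Big(\int e^{t_n^2FF'/\sigma^2}\Big)^{n_-}\le\mathbb E\exp\Big(\frac{2n_-}n\varrho+\frac{8M}n\Big)=\mathbb Ee^\varrho+o(1).$$

Changing one sign changes the law of $\mathcal D$ by a Kullback–Leibler divergence of $na^2/\sigma^2\le1/4$. By Pinsker's inequality and convexity of total variation,

$$\mathbb E\omega_k\omega_k'=\mathbb E\{\mathbb E(\omega_k\mid\mathcal D)^2\}\le\mathbb E|\mathbb E(\omega_k\mid\mathcal D)|\le\tfrac12 .$$

Therefore $\mathbb E(1-\varrho)\ge a^2(M-1)/(2\|F\|^2)$, which is bounded away from zero. Since $e^\varrho\le e-e^{-1}(1-\varrho)$ on $[-1,1]$, we obtain $\limsup\{1+\chi^2(P_1,P_0)\}<e$. This contradicts (25). □
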